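# TRAINABILITY IMPLIES LEARNABILITY: GENERALIZATION UNDER ARBITRARY GRADIENT DOMINANCE WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When training losses satisfy the Polyak–Łojasiewicz condition, every empirical minimizer generalizes. Under weaker forms of gradient dominance, including the one that convex functions satisfy, empirical minimizers can overfit. Existing guarantees then rely on convexity, a curvature bound or a bound on model complexity. We prove that Lipschitz losses need none of these. If the training losses are gradient dominated with *any* modulus $\omega$, a proximal method that renews its examples on many time scales attains excess risk $O(\omega(G/\sqrt{\log n}))$, where $G$ is the Lipschitz constant and $n$ is the sample size. Without any landscape assumption, it finds a nearly stationary point of a training loss at which training and testing errors nearly agree. We also determine the minimax risk when the Lipschitz condition is replaced by a standard bound on gradient noise. For dominance of order $\alpha\in[1,2]$ it is $\Theta(n^{1-\alpha})$. In that class no algorithm improves on the stability bound, and at $\alpha=1$ learning is impossible although every training set has a benign landscape.

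## 1 INTRODUCTION

A basic question in non-convex learning is whether a model that is easy to train can also be made to generalize. Ease of training is usually expressed by gradient dominance: a point with a small gradient has a nearly minimal training error. Charles & Papailiopoulos (2018) and Lei & Ying (2021) treated the strongest version, the Polyak–Łojasiewicz (PL) condition. Lei & Ying obtained a dimension-free rate of order $1/n$ for all empirical minimizers, and asked what can be said for more general non-convex objectives.

Their argument has a definite limit. Suppose the suboptimality is bounded by the $\alpha$-th power of the gradient norm. Replacing one example changes the gradient by $O(1/n)$, and the argument gives the rate $n\cdot n^{-\alpha}$. This says nothing at $\alpha=1$, the case of *weak gradient dominance*, which contains all convex problems on bounded sets. Empirical minimizers do overfit there (Shalev-Shwartz et al., 2010). Regularization repairs convex problems, but it need not preserve gradient dominance. Stochastic gradient methods repair smooth problems, but their bounds grow with the smoothness constant. It has therefore been unclear whether a benign training landscape has any statistical value of its own.

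This paper answers the question with two results.

1. **For Lipschitz losses, trainability implies learnability** (Theorem 1). Any modulus of gradient dominance gives a sample complexity that depends only on that modulus and the Lipschitz constant. The losses may be non-convex and non-smooth, and the domain may be any closed set in any dimension. The result follows from a guarantee that holds for *all* Lipschitz objectives.

2. **Under bounded gradient noise, the stability rate is minimax optimal** (Theorem 4). Every learning algorithm has excess risk $\Omega(n^{1-\alpha})$ on some problem with dominance of order $\alpha$. The hard problems interpolate their data and become convex after a change of variables. At $\alpha=1$ they admit no dimension-free rate, whereas convex problems under the same assumptions admit the rate $n^{-1/2}$.

## 2 RELATED WORK

**Algorithmic stability.** Stability bounds were developed by Bousquet & Elisseeff (2002) and applied to stochastic gradient descent by Hardt et al. (2016). Shalev-Shwartz et al. (2010) showed that convex Lipschitz problems on a ball are learnable in any dimension, although uniform convergence fails. Theorem 1 extends this learnability statement to all gradient-dominated Lipschitz problems. Later work sharpened the tails and rates of stability bounds (Klochkov & Zhivotovskiy, 2021; Zhu et al., 2024; Nguyen-Cung & Nguyen, 2026). Those results start from strong convexity, the PL condition or a stable algorithm. None of these is supplied by weak gradient dominance.

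**Generalization under gradient dominance.** Foster et al. (2018) combined dominance of the population risk with uniform convergence of gradients, which requires control of the model class. Stochastic gradient methods give dimension-free rates under smoothness or weak convexity (Fatkhullin et al., 2022; 2024), with polynomial dependence on the curvature bound. For general Lipschitz losses one can find a small average of nearby gradients (Zhang et al., 2020; Cutkosky et al., 2023), but the dominance inequality does not apply to such averages. Masiha et al. (2026) proved lower bounds for first-order oracles. Our lower bound allows the learner to inspect each sampled loss everywhere. To our knowledge, neither of our two main results was previously known.

**Sources of the techniques.** Lemma A.1 is a form of the multiscale inequality behind Bourgain's theorem on trees and the Markov convexity of Hilbert space (Bourgain, 1986; Lee et al., 2009). The lower bound uses Tseitin's parity contradiction (Tseitin, 1968). Its tables form a mod-2 homology cover, as in Arzhantseva et al. (2012), and a pseudo-cube in the sense of multiclass learning (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022).

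## 3 MAIN RESULTS

Let $\mathcal W\subseteq\mathbb R^d$ be closed and let $\rho$ be a probability measure on $\mathcal Z$. Let $f:\mathcal W\times\mathcal Z\to\mathbb R_+$ be a known loss, integrable in $z$. For a dataset $S=(z_1,\dots,z_m)$ write

$$F_S(\mathbf w)=\frac1m\sum_{i=1}^m f(\mathbf w;z_i),\quad \hat F_S=\inf_{\mathcal W}F_S,\quad F(\mathbf w)=\mathbb E_z f(\mathbf w;z),\quad F^*=\inf_{\mathcal W}F.$$

Note that $\mathbb E\hat F_S\le F^*$. Throughout, $\|\cdot\|$ is the Euclidean norm. We handle constraints and non-smooth losses through the standard notion of slope (see Bolte et al., 2010).

**Definition 1** (Slope). The slope of $g:\mathcal W\to\mathbb R$ at $\mathbf w$ is

$$|\nabla g|(\mathbf w)=\limsup_{\mathcal W\ni\mathbf w'\to\mathbf w}\frac{(g(\mathbf w)-g(\mathbf w'))_+}{\|\mathbf w-\mathbf w'\|},$$

and is zero at isolated points. At an interior point of differentiability it equals $\|\nabla g(\mathbf w)\|$.

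A *modulus* is a nonzero, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ such that $\omega(0+)=0$ and $\omega(t)/t^2$ is nonincreasing. This covers concave moduli and the powers $t^\alpha$ for $0<\alpha\le2$.

**Definition 2** (Gradient Dominance). A problem is *$\omega$-dominated at size $m$* if, for almost every $S\sim\rho^m$,

$$F_S(\mathbf w)-\hat F_S\le\omega\big(|\nabla F_S|(\mathbf w)\big)\qquad\forall\,\mathbf w\in\mathcal W.\tag{3.1}$$

The PL condition corresponds to a quadratic modulus. Convex losses on a convex set of diameter $D$ satisfy (3.1) with $\omega(t)=Dt$.

**Assumption 1** (Lipschitz Losses). For all $z$ and all $\mathbf w,\mathbf w'\in\mathcal W$, we have $|f(\mathbf w;z)-f(\mathbf w';z)|\le G\|\mathbf w-\mathbf w'\|$.

Our learner maintains a training set of size $m$ whose parts are renewed at different speeds.

**Algorithm 1** (Multiscale Renewal). Fix integers $1\le J\le m$, a step size $\eta$ and $\mathbf w_0\in\mathcal W$. Split $m=m_0+\dots+m_{J-1}$ as evenly as possible, and let $T=4^J$. For $t=1,\dots,T$:

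1. For each $j<J$ such that $2^j$ divides $t-1$, replace batch $j$ by $m_j$ new examples. Let $S_t$ consist of the $J$ current batches.
2. Let $\mathbf w_t$ be any local minimizer on $\mathcal W$ of $F_{S_t}(\mathbf w)+\|\mathbf w-\mathbf w_{t-1}\|^2/(2\eta)$ at which this function is no larger than at $\mathbf w_{t-1}$. The choice may be any measurable function of the data seen so far.

Output $\mathbf w_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,T\}$.

Since $m_j\le2m/J$, the algorithm uses at most $4^{J+1}m/J$ examples. The following theorem is proved in Appendix A.

**Theorem 1** (Main Theorem). *Let Assumption 1 hold, let $F(\mathbf w_0)-F^*\le\Delta$, and take $\eta=\Delta J/(2G^2T)$.*

*(a) With no further assumption,*

$$\mathbb E\big[|\nabla F_{S_\tau}|(\mathbf w_\tau)^2\big]\le\frac{(50G)^2}{J},\qquad\big|\mathbb E[F(\mathbf w_\tau)-F_{S_\tau}(\mathbf w_\tau)]\big|\le\frac{4\Delta}{2^J}.\tag{3.2}$$

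*(b) If the problem is $\omega$-dominated at size $m$, then $\Delta=\omega(G)$ is a valid choice, and with it*

$$\mathbb E F(\mathbf w_\tau)-F^*\le4\,\omega\big(50G/\sqrt J\big).\tag{3.3}$$

Taking $m=J=\lfloor\log_4n\rfloor-1$ gives the learnability statement.

**Corollary 2.** *For $n\ge16$, every $G$-Lipschitz problem that is $\omega$-dominated at all sizes can be learned from $n$ examples with expected excess risk $O(\omega(G/\sqrt{\log n}))$. The implied constant is universal.*

**Remark 1** (Why it works). A new batch can be overfitted only if the trajectory turns in response to it. If the trajectory continues straight, its future position is predictable before the batch is drawn, so the batch gives an unbiased estimate of the progress made. A Euclidean path of bounded speed cannot turn sharply throughout its length at many scales at once. Hence most batches are not overfitted. The argument never compares runs on neighbouring datasets.

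**Remark 2** (Comparison). For $\alpha>1$, the argument of Lei & Ying (2021) gives a faster rate. Theorem 1 concerns $\alpha\le1$ and all weaker moduli, where that argument gives no rate. The guarantee is statistical: finding the local minimizer in step 2 may be computationally expensive.

Corollary 2 uses dominance only at a logarithmic size. Under that hypothesis its rate is optimal, as we show in Appendix B.

**Proposition 3.** *For all $\omega,G,m,n$ there is a $G$-Lipschitz loss and a finite family of distributions, each $\omega$-dominated at all sizes up to $m$, such that every learner with $n$ examples has expected excess risk at least $\omega(G/\sqrt m)/8$ on one of them.*

Thus the minimax risk under dominance at size $m$ is $\Theta(\omega(G/\sqrt m))$ whenever $n\ge4^{m+1}$. The next example shows that the hypothesis must concern the *training* losses.

**Example 1** (Population dominance is not enough). Let $\mathcal W=\{t\mathbf e_j:t\in[0,1],\,j\le N\}$ and $f(\mathbf w;z)=1+\langle\mathbf w,z\rangle$ for $z\in\{\pm1\}^N$. This loss is $\sqrt2$-Lipschitz on $\mathcal W$. Let the coordinates of $z$ be independent with mean $1/2$, except for a uniformly chosen coordinate $j^*$ with mean $-1/2$.

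The slope of $F$ is $1/2$ at every point other than $\mathbf e_{j^*}$, so $F-F^*\le2|\nabla F|$. The likelihood ratio of $n$ examples to the law with all means $1/2$ is at most $3^n$. A learner therefore outputs a nonzero point of segment $j^*$ with probability at most $3^n/N$. For $N=2\cdot3^n$, its expected excess risk is at least $1/4$.

The stability argument needs gradient bounds only at empirical minimizers. It therefore works under a relative noise condition of the kind common in stochastic optimization (Bertsekas & Tsitsiklis, 2000).

**Assumption 2** (Bounded Gradient Noise). We have $\mathcal W=\mathbb R^d$, and the losses are continuously differentiable. For all examples $z$ and datasets $S$ taken from a set of full $\rho$-measure, $F_S$ attains its minimum and

$$\|\nabla f(\mathbf w;z)\|\le G+2\|\nabla F_S(\mathbf w)\|\qquad\forall\,\mathbf w.$$

In this class we determine the minimax rate. The proof is in Appendix C.

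**Theorem 4.** *Let $\alpha\in[1,2]$, let $G,\beta>0$ and $n\ge1$, and put $\omega(t)=t^\alpha/\beta$.*

*(a) If Assumption 2 holds and the problem is $\omega$-dominated at size $n$, every empirical minimizer $\mathbf w_S$ satisfies*

$$\mathbb EF(\mathbf w_S)-F^*\le\frac{4G^\alpha}{\beta n^{\alpha-1}}.$$

*(b) There is a loss and a finite family of distributions, each satisfying Assumption 2 and $\omega$-dominated at all sizes up to $n$, such that every randomized algorithm $A$ with $n$ examples satisfies, for one of them,*

$$\mathbb EF(A(S))-F^*\ge\frac{10^{-5}\,G^\alpha}{\beta n^{\alpha-1}}.$$

*In these problems $F^*=0$, the population risk also satisfies (3.1), and one diffeomorphism of $\mathbb R^d$ makes all losses convex. For $\alpha=1$, dominance holds at every size and $F$ has a minimizer of norm at most $1/\beta$.*

Part (a) is the argument of Lei & Ying (2021) with a general exponent. Part (b) is the new statement.

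**Remark 3** (Separation from convexity). Convex problems remain learnable under Assumption 2. Suppose the losses are convex and $F$ has a minimizer of norm at most $D$. Let $\mathbf w_S$ minimize the $\lambda$-strongly convex function $F_S+\frac\lambda2\|\cdot\|^2$. Identity (C.1), applied to the regularized loss, gives

$$\mathbb E[F(\mathbf w_S)-F_S(\mathbf w_S)]\le\frac{2\,\mathbb E(G+2\lambda\|\mathbf w_S\|)^2}{\lambda n}\le\frac{4G^2}{\lambda n}+\frac{16\lambda}{n}\mathbb E\|\mathbf w_S\|^2.$$

For $n\ge32$ the regularizer absorbs the last term. The excess risk is then at most $4G^2/(\lambda n)+\lambda D^2/2$, which is $O(GD/\sqrt n)$ for the best $\lambda$. The non-convex problems of Theorem 4(b) with $\alpha=1$ and $D=1/\beta$ force excess risk $\Omega(GD)$.

## 4 APPLICATIONS

Table 1 summarizes the situation under weak gradient dominance, $\omega(t)=Dt$.

| Assumptions | Method | Excess risk |
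|---|---|---|
| Lipschitz, convex, diameter $D$ | Regularization (Shalev-Shwartz et al., 2010) | $O(GD/\sqrt n)$ |
| Lipschitz, training losses dominated | Worst empirical minimizer (same paper) | $\Omega(GD)$ |
| Lipschitz, training losses dominated | Algorithm 1 | $O(GD/\sqrt{\log n})$ |
| Lipschitz, only $F$ dominated | Any (Example 1) | $\Omega(GD)$ |
| Bounded noise, training losses and $F$ dominated | Any (Theorem 4) | $\Omega(GD)$ |

Table 1: Dimension-free worst-case rates without a smoothness bound.

### 4.1 GENERALIZED CONVEXITY

Suppose that for each $S$ and $\mathbf w$ there is a $D$-Lipschitz curve $\gamma:[0,1]\to\mathcal W$ with $\gamma(0)=\mathbf w$ and

$$F_S(\gamma(t))\le(1-t)F_S(\mathbf w)+t\hat F_S.$$

Letting $t\to0$ gives (3.1) with $\omega(t)=Dt$. This covers star-convex training losses on bounded convex sets. It also covers geodesically convex losses on compact, geodesically convex subsets of submanifolds, and hidden convex losses whose hidden segments lift to $D$-Lipschitz curves. Under Assumption 1, all these problems are learnable at rate $O(GD/\sqrt{\log n})$, with no curvature bound on the loss, the manifold or the change of variables.

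### 4.2 MODELS THAT USUALLY TRAIN WELL

Part (a) of Theorem 1 requires neither global optimality nor success on every dataset. Let the loss be $G$-Lipschitz with values in $[0,1]$. Suppose that, with probability at least $1-\delta$ over $S\sim\rho^m$, every point of slope at most $\epsilon$ has training error at most $a$. Since $S_\tau\sim\rho^m$, Markov's inequality and (3.2) with $\Delta=1$ give

$$\mathbb EF(\mathbf w_\tau)\le a+\delta+\frac{(50G)^2}{\epsilon^2J}+\frac4{2^J}.$$

Up to the displayed terms, a training error guaranteed at all approximate stationary points is therefore achievable as a testing error.

## 5 CONCLUSIONS

For Lipschitz losses, every quantitative form of gradient dominance of the training losses suffices for learning. Under bounded gradient noise, dominance of order $\alpha\in[1,2]$ suffices exactly when $\alpha>1$, and empirical risk minimization is then minimax optimal.

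The sample complexity in Theorem 1 is exponential in the inverse accuracy. We have proved its rate optimal when dominance is assumed at logarithmic sizes. When weak dominance holds at *all* sizes, we have not determined the optimal rate for Lipschitz losses. It lies between $n^{-1/2}$ and $(\log n)^{-1/2}$.

## A PROOF OF THEOREM 1

Put $K=2J$, so that $T=2^K$. For $0\le j\le K$ and $0\le a<T/2^j$, define

$$V_{j,a}=\mathbf w_{(a+1)2^j}-\mathbf w_{a2^j},\qquad V_{j,-1}=0.$$

Define also

$$A_j=\sum_{a\ge0}\|V_{j,a}-V_{j,a-1}\|,\qquad\mathcal E=\sum_{t=1}^T\|\mathbf w_t-\mathbf w_{t-1}\|^2.$$

Thus $A_j$ is the total error of linear extrapolation at time scale $2^j$. The first lemma is deterministic.

**Lemma A.1.** *Every sequence $\mathbf w_0,\dots,\mathbf w_T\in\mathbb R^d$ satisfies $\sum_{j<K}A_j\le6\sqrt{JT\mathcal E}$.*

*Proof.* For $j<K$ let $\delta_{j,i}=V_{j,2i+1}-V_{j,2i}$ and $\delta_{j,-1}=0$. Put $H_j=\sum_i\|\delta_{j,i}\|$. Since $V_{j+1,i}=V_{j,2i}+V_{j,2i+1}$,

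$$V_{j,2i}-V_{j,2i-1}=\tfrac12(V_{j+1,i}-V_{j+1,i-1})-\tfrac12(\delta_{j,i}+\delta_{j,i-1}).$$

The terms of $A_j$ with odd index sum to $H_j$. By the last identity, those with even index sum to at most $\frac12A_{j+1}+H_j$. Summing $A_j\le2H_j+\frac12A_{j+1}$ over $j<K$ gives

$$\sum_{j<K}A_j\le4\sum_{j<K}H_j+A_K.\tag{A.1}$$

Let $\mathcal E_j=2^{-j}\sum_a\|V_{j,a}\|^2$, so that $\mathcal E_0=\mathcal E$. The parallelogram law gives

$$\mathcal E_j-\mathcal E_{j+1}=2^{-j-1}\sum_i\|\delta_{j,i}\|^2.$$

The sum defining $H_j$ has $T/2^{j+1}$ terms, so $H_j^2\le T(\mathcal E_j-\mathcal E_{j+1})$. Also $A_K^2=T\mathcal E_K$. Therefore $\sum_{j<K}H_j^2+A_K^2\le T\mathcal E$. Apply the Cauchy–Schwarz inequality in (A.1) and use $16K+1\le36J$. □

The second lemma transfers progress on the changing training set to the population.

**Lemma A.2.** *Let Assumption 1 hold. Suppose the iterates are bounded and each $\mathbf w_t$ is a function of $S_1,\dots,S_t$. Then*

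$$\mathbb E\sum_{t=1}^T\big[F_{S_t}(\mathbf w_{t-1})-F_{S_t}(\mathbf w_t)\big]\le F(\mathbf w_0)-\mathbb EF(\mathbf w_T)+24G\sqrt{T\,\mathbb E\mathcal E/J}.$$

*Proof.* Extend each loss to $\mathbb R^d$ by $\inf_{\mathbf u\in\mathcal W}\{f(\mathbf u;z)+G\|\mathbf w-\mathbf u\|\}$. The extension is $G$-Lipschitz. It is measurable in $z$ because the infimum may be taken over a countable dense set. Extend $F$ by taking expectations.

Let $B_{j,a}$ be the version of batch $j$ used at times $a2^j<t\le(a+1)2^j$, and put $\Phi_{j,a}=F_{B_{j,a}}-F$. This function is $2G$-Lipschitz and has mean zero at each fixed point. It is independent of $\mathbf w_0,\dots,\mathbf w_{a2^j}$. Telescoping over the lifetime of each batch gives

$$\sum_t\big[F_{S_t}(\mathbf w_{t-1})-F_{S_t}(\mathbf w_t)\big]=F(\mathbf w_0)-F(\mathbf w_T)+\sum_{j<J}\frac{m_j}m\sum_a\big[\Phi_{j,a}(\mathbf w_{a2^j})-\Phi_{j,a}(\mathbf w_{a2^j}+V_{j,a})\big].$$

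Both $\mathbf w_{a2^j}$ and $\mathbf w_{a2^j}+V_{j,a-1}$ are determined before $B_{j,a}$ is drawn. Hence $\Phi_{j,a}$ has expectation zero at both points. The expectation of the last bracket therefore equals

$$\mathbb E\big[\Phi_{j,a}(\mathbf w_{a2^j}+V_{j,a-1})-\Phi_{j,a}(\mathbf w_{a2^j}+V_{j,a})\big]\le2G\,\mathbb E\|V_{j,a}-V_{j,a-1}\|.$$

Since $m_j/m\le2/J$, the double sum has expectation at most $(4G/J)\,\mathbb E\sum_{j<J}A_j$. Lemma A.1 and Jensen's inequality give the claim. □

*Proof of Theorem 1.* Write $\mathbf v_t=\mathbf w_t-\mathbf w_{t-1}$. The objective in step 2 is continuous and coercive on a closed set, so a permitted point exists. The comparison with $\mathbf w_{t-1}$ and local minimality give, respectively,

$$\frac{\|\mathbf v_t\|^2}{2\eta}\le F_{S_t}(\mathbf w_{t-1})-F_{S_t}(\mathbf w_t),\qquad|\nabla F_{S_t}|(\mathbf w_t)\le\frac{\|\mathbf v_t\|}\eta.\tag{A.2}$$

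The first inequality implies $\|\mathbf v_t\|\le2\eta G$, so the iterates are bounded.

We first bound the slope. Let $g^2=\mathbb E\|\mathbf v_\tau\|^2/\eta^2=\mathbb E\mathcal E/(T\eta^2)$. By (A.2) and Lemma A.2,

$$\tfrac12T\eta g^2\le\Delta+24GT\eta g/\sqrt J.$$

With our step size this reads $g^2\le4G^2/J+48Gg/\sqrt J$. Hence $g\le50G/\sqrt J$, and (A.2) gives the first bound in (3.2).

We next bound the gap between training and testing errors. Suppose $B_{j,a}$ is in use at time $t$. Then $\|\mathbf w_t-\mathbf w_{a2^j}\|\le2^{j+1}\eta G$, so $|\mathbb E\Phi_{j,a}(\mathbf w_t)|\le2^{j+2}\eta G^2$. Consequently

$$\big|\mathbb E[F_{S_t}(\mathbf w_t)-F(\mathbf w_t)]\big|\le\frac2J\sum_{j<J}2^{j+2}\eta G^2\le\frac{8\eta G^22^J}J=\frac{4\Delta}{2^J}.$$

This proves (a).

For (b), slopes are at most $G$, so $F(\mathbf w_0)-F^*\le\mathbb E[F_S(\mathbf w_0)-\hat F_S]\le\omega(G)$. Every modulus satisfies $\omega(s)\le\omega(t)(1+s^2/t^2)$. Each $S_t$ has law $\rho^m$, so (3.1) and (3.2) yield

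$$\mathbb EF(\mathbf w_\tau)\le\mathbb E\hat F_{S_\tau}+2\,\omega(50G/\sqrt J)+4\cdot2^{-J}\omega(G).$$

Finally, $\mathbb E\hat F_{S_\tau}\le F^*$, $\omega(G)\le J\omega(G/\sqrt J)$ and $4J2^{-J}\le2$. This proves (3.3). □

## B PROOF OF PROPOSITION 3

Let $N=2n$, $\gamma=\omega(G/\sqrt m)/2$ and $r=2\gamma/G$. On $\mathcal W=[-r,r]^N$ use the $G$-Lipschitz loss

$$f(\mathbf w;(i,y))=\frac\gamma2(w_i/r-y)^2,\qquad y\in\{\pm1\}.$$

For $c\in\{\pm1\}^N$, let $\rho_c$ be uniform on the examples $(i,c_i)$. Then $F^*=\hat F_S=0$.

Consider a dataset of size at most $m$. Its nonzero frequencies $q_i$ are at least $1/m$. The negative gradient points into the cube, so the slope equals the gradient norm, and

$$|\nabla F_S|(\mathbf w)^2=\frac{G^2}4\sum_iq_i^2(w_i/r-c_i)^2\ge\frac{G^2}m\cdot\frac{F_S(\mathbf w)}{2\gamma}.$$

We have $F_S\le2\gamma$, and $\omega(t\sqrt x)\ge x\,\omega(t)$ for $x\in[0,1]$. Therefore (3.1) holds.

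For uniformly random $c$, at least half of the labels are unseen. Each contributes at least $\gamma/(2N)$ to the expected risk. The expected excess risk is thus at least $\gamma/4$. □

## C PROOF OF THEOREM 4

### C.1 THE UPPER BOUND

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $\tilde z_i$, and write $\mathbf w^{(i)}=\mathbf w_{S^{(i)}}$. As in Lei & Ying (2021), the equality $\mathbb E\hat F_{S^{(i)}}=\mathbb E\hat F_S$ gives

$$\mathbb E[F(\mathbf w_S)-\hat F_S]=\frac1n\sum_i\mathbb E[f(\mathbf w^{(i)};z_i)-f(\mathbf w^{(i)};\tilde z_i)]=\sum_i\mathbb E[F_S(\mathbf w^{(i)})-\hat F_S].\tag{C.1}$$

Since $\nabla F_{S^{(i)}}(\mathbf w^{(i)})=0$, Assumption 2 implies $\|\nabla F_S(\mathbf w^{(i)})\|\le2G/n$. Hence (C.1) is at most $n(2G/n)^\alpha/\beta$, which proves (a).

For (b), we first construct examples whose labels cannot be predicted. We then give a convex loss that is weakly gradient dominated in a position-dependent metric. Last, we realize that metric in Euclidean space.

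### C.2 PARITY TABLES

Let $N=2n$. A *table* $b$ assigns a bit to each edge of the hypercube $\{0,1\}^N$. For a vertex $x$, let $b_x\in\{0,1\}^N$ list the bits on its $N$ edges. Call $x$ *violated* if

$$\sum_ib_{x,i}\not\equiv\mathbf 1[x=0]\pmod2.$$

Each edge has two endpoints, so every table has an odd number of violated vertices. Call $b$ *valid* if it has exactly one, and denote that vertex by $c=c(b)$. The zero table is valid.

For valid $b$, let $\rho_b$ be uniform on the $N$ examples

$$z_i=\big(i,\ c_i,\ (b_x)_{x:\,x_i\ne c_i}\big).$$

View each vertex as a vector of predicted labels. An example then reveals the table at exactly those vertices that misclassify it.

**Lemma C.1.** *Let $b$ be a uniformly random valid table and $S\sim\rho_b^n$. Given $S$, the label $c_i$ of each unsampled index is a fair bit.*

*Proof.* Flip the bit on the edge at $c$ in direction $i$. This is an involution on valid tables that changes $c_i$ and no other coordinate of $c$. For $j\ne i$, both endpoints of that edge satisfy $x_j=c_j$, so $z_j$ is unchanged. The sampled indices are independent of $b$, and the claim follows. □

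In contrast, any guess of the table can be tested at just two vertices.

**Lemma C.2.** *For each $u^0=(u^0_x)_x$ with $u^0_x\in\mathbb R^N$, there is a set $X$ of at most two vertices with the following property. For every valid $b$ and every $u$ with $\|u-u^0\|\le1/4$, some $x\in X$ satisfies $x=c(b)$ or $\|u_x-b_x\|\ge1/4$.*

*Proof.* Round each entry of $u^0$ to a nearest bit, obtaining $\bar u$. If the two endpoints of some edge assign it different bits, let $X$ consist of these endpoints. Every table differs from $\bar u$ at one of them.

Otherwise $\bar u$ is a table. Let $X=\{x\}$, where $x$ is a violated vertex of $\bar u$. Then $b_x\ne\bar u_x$ or $x=c(b)$.

In both cases, $b_x\ne\bar u_x$ implies $\|u_x^0-b_x\|\ge1/2$, and hence $\|u_x-b_x\|\ge1/4$. □

### C.3 A CONVEX LOSS AND A METRIC

Let $\theta=(h,u)\in\mathbb R^k$, where $h\in\mathbb R^N$ and $k=N+N2^N$. Put $\psi(v)=\sqrt{1+\|v\|^2}-1$ and $\lambda=2^{-N}/(5N)$. Define the convex loss

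$$\ell(\theta;z_i)=\tfrac12(h_i-c_i)^2+\lambda\sum_{x:\,x_i\ne c_i}\psi(u_x-b_x).$$

It depends on $b$ only through $z_i$, and it vanishes at $\theta=(c,b)$. For a probability vector $q$ on $\{1,\dots,N\}$, let $L_q=\sum_iq_i\ell(\cdot;z_i)$. Then $L_q=R/2+U$, where

$$R=\sum_iq_i(h_i-c_i)^2,\qquad U=\lambda\sum_x\varepsilon_x\psi(u_x-b_x),\qquad\varepsilon_x=\sum_{i:\,x_i\ne c_i}q_i.$$

Call $\pi\in\mathbb R^k$ *outward at $\theta$* if $\pi_j\ge0$ when $\theta_j>1$, $\pi_j\le0$ when $\theta_j<0$, and $\pi_j=0$ otherwise. Call $q$ *coarse* if its nonzero entries are at least $1/N$. The population and all datasets of size at most $n$ give coarse vectors.

**Lemma C.3.** *There is a smooth field of quadratic forms $Q_\theta(\xi)=\xi^\top M(\theta)\xi$ on $\mathbb R^k$, independent of $b$ and with $M\succeq I$, such that the following holds. For all valid $b$, all $q$, all $\theta\in[-1,2]^k$ and all outward $\pi$, the vector $\xi=\nabla L_q(\theta)+\pi$ satisfies*

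$$\|\pi\|^2\le Q_\theta(\xi),\qquad L_q(\theta)\le4\sqrt{Q_\theta(\xi)}.$$

*If $q$ is coarse, then also $L_q(\theta)\le\frac N2Q_\theta(\xi)$. Moreover, $Q_\theta(\nabla\ell(\theta;z_i))\le39$ for every $i$.*

*Proof.* Write $\xi=(\xi_h,(\xi_x)_x)$ and define

$$Q^{\rm base}(\xi)=\|\xi_h\|^2+\lambda^{-2}2^{-N}\sum_x\|\xi_x\|^2,\qquad Q^x_\theta(\xi)=\langle\xi_h,h-x\rangle^2+\lambda^{-2}\|\xi_x\|^2.$$

Take a smooth, locally finite partition of unity $(\chi_l)$ on $u$-space, subordinate to balls of radius $1/4$. Let $X_l$ be the set given by Lemma C.2 for the center of ball $l$. Set

$$Q_\theta=Q^{\rm base}+\sum_l\chi_l(u)\sum_{x\in X_l}Q^x_\theta.$$

Since $\lambda^{-2}2^{-N}\ge1$, we have $M\succeq I$. For the gradient of one example, $\|\nabla\psi\|\le1$ gives $Q^{\rm base}\le5$ and $Q^x_\theta\le17$. The total is at most $39$.

Wherever $\pi_j\ne0$, the derivative $\partial_jL_q$ is zero or has the same sign as $\pi_j$. Hence $|\xi_j|\ge\max\{|\pi_j|,|\partial_jL_q|\}$ for all $j$. This proves $\|\pi\|^2\le Q_\theta(\xi)$, and it gives

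$$\|\xi_x\|\ge\lambda\varepsilon_x\|\nabla\psi(u_x-b_x)\|.\tag{C.2}$$

We next bound $R$. For each vertex $x$ we have $\langle\pi_h,h-x\rangle\ge0$, so

$$\langle\xi_h,h-x\rangle\ge\sum_iq_i(h_i-c_i)(h_i-x_i)\ge\tfrac12(R-\varepsilon_x).$$

Whenever $\chi_l(u)>0$, Lemma C.2 provides $x\in X_l$ with either $\varepsilon_x=0$ or $\|\nabla\psi(u_x-b_x)\|\ge1/5$. In both cases (C.2) gives $\varepsilon_x\le5\lambda^{-1}\|\xi_x\|$. For this $x$,

$$R\le2\langle\xi_h,h-x\rangle+5\lambda^{-1}\|\xi_x\|\le\sqrt{29\,Q_\theta^x(\xi)}.$$

Squaring and averaging with the weights $\chi_l(u)$ gives $R/2\le3\sqrt{Q_\theta(\xi)}$.

To bound $U$, use $\psi(v)\le\|v\|\|\nabla\psi(v)\|$ and $\|u_x-b_x\|\le2\sqrt N$. By (C.2),

$$U\le2\sqrt N\sum_x\|\xi_x\|\le2\sqrt N\,2^N\lambda\sqrt{Q^{\rm base}(\xi)}\le\sqrt{Q_\theta(\xi)}.$$

Thus $L_q\le4\sqrt{Q_\theta(\xi)}$.

Finally, let $q$ be coarse. Then $q_i\le Nq_i^2$ and $\varepsilon_x\le N\varepsilon_x^2$. For $\|v\|\le2\sqrt N$ we have $\psi(v)\le\frac12\|v\|^2\le\frac52N\|\nabla\psi(v)\|^2$. Therefore

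$$L_q\le\frac N2\|\xi_h\|^2+\frac{5N^2}{2\lambda}\sum_x\|\xi_x\|^2=\frac N2Q^{\rm base}(\xi).\qquad\square$$

### C.4 REALIZATION IN EUCLIDEAN SPACE

We use two classical theorems.

- Every compact smooth Riemannian manifold has a smooth isometric embedding into an arbitrarily small ball of some Euclidean space (Nash, 1956).
- Every orientation-preserving smooth embedding of a closed $d$-dimensional ball, or solid ellipsoid, into $\mathbb R^d$ extends to a diffeomorphism of $\mathbb R^d$ that is the identity outside a compact set (Palais, 1960).

**Lemma C.4.** *For some $d>k$ there is a diffeomorphism $\Theta=(\theta,\nu):\mathbb R^d\to\mathbb R^k\times\mathbb R^{d-k}$, equal to the identity outside a compact set, with the following property. The preimage of $\mathcal B=[0,1]^k\times\{0\}$ lies in the unit ball, and on it*

$$D\Theta\,D\Theta^\top=\operatorname{diag}(M(\theta),I).$$

*Proof.* Take a closed ball $B\subset\mathbb R^k$ containing $[0,1]^k$ in its interior. Extend the metric $M^{-1}$ from a neighbourhood of $B$ to the sphere $S^k$. Nash's theorem gives an isometric embedding $\iota$ into the unit ball of some $\mathbb R^d$.

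The normal bundle over a ball is trivial, so it has a smooth orthonormal frame $E(\theta)$. The map $\Psi(\theta,\nu)=\iota(\theta)+E(\theta)\nu$ embeds a neighbourhood of $B\times\{0\}$. At $\nu=0$ it satisfies $D\Psi^\top D\Psi=\operatorname{diag}(M^{-1},I)$. After changing the sign of one frame vector if necessary, it preserves orientation.

Restrict $\Psi$ to a thin solid ellipsoid that contains $\mathcal B$ in its interior, and extend it by Palais' theorem. Take $\Theta=\Psi^{-1}$. □

*Proof of Theorem 4(b).* Let $r=\operatorname{dist}((\theta,\nu),\mathcal B)$ and $P=\cosh(\Lambda r)-1$, with $\Lambda$ chosen below. As a function of $(\theta,\nu)$, the penalty $P$ is convex and continuously differentiable, and its $\theta$-gradient is outward. Its gradient has norm $p=\Lambda\sinh(\Lambda r)$, and

$$P\le\min\{p/\Lambda,\ p^2/\Lambda^2\}.\tag{C.3}$$

Define

$$f(\mathbf w;z)=\ell(\theta(\mathbf w);z)+P(\Theta(\mathbf w)).$$

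These losses are convex in the coordinates $\Theta$. All examples of $\rho_b$ have zero loss at $\Theta^{-1}(c,b,0)$.

Write $F_q=\sum_iq_if(\cdot;z_i)$ and $s=\|\nabla F_q(\mathbf w)\|$. We claim that, for all $\mathbf w$, $q$ and $i$,

$$\|\nabla f(\mathbf w;z_i)\|\le18+2s,\qquad F_q(\mathbf w)\le7s,\qquad F_q(\mathbf w)\le7Ns^2\ \text{ if }q\text{ is coarse}.\tag{C.4}$$

By Lemma C.4 and compactness, there is $\kappa\ge1$ such that all singular values of $D\Theta$ lie in $[1/\kappa,\kappa]$. There is also $\delta\in(0,1]$ such that, whenever $r\le\delta$,

$$\tfrac12\operatorname{diag}(M,I)\preceq D\Theta\,D\Theta^\top\preceq2\operatorname{diag}(M,I).$$

Choose $\Lambda\ge4\kappa$ so large that $p\ge4\kappa^2(2+r)^2$ for all $r\ge\delta$.

**Case $r\le\delta$.** Here $\theta\in[-1,2]^k$. With $\xi=\nabla L_q+\nabla_\theta P$, we have

$$2s^2\ge Q_\theta(\xi)+\|\nabla_\nu P\|^2\ge p^2.$$

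Lemma C.3 gives $L_q\le4\sqrt2\,s$, and $L_q\le Ns^2$ for coarse $q$. By (C.3), $P\le\min\{s,s^2\}$. The penalty cancels in $\nabla f(\mathbf w;z_i)-\nabla F_q(\mathbf w)$, so this difference has norm at most $2\sqrt{2\cdot39}<18$. Thus (C.4) holds.

**Case $r>\delta$.** Directly from its definition, $\ell\le(2+r)^2$ and $\|\nabla_\theta\ell\|\le2+r$. Let $a=\|D\Theta^\top\nabla P\|$, so that $a\ge p/\kappa\ge4\kappa(2+r)^2$. The $\mathbf w$-gradient of $\ell$ has norm at most $\kappa(2+r)\le a/4$. Hence $s\ge3a/4\ge1$ and $\|\nabla f\|\le5a/4\le2s$. By (C.3),

$$F_q\le a/4+\kappa a/\Lambda\le a/2\le\min\{s,s^2\}.$$

Thus (C.4) holds in this case too.

For coarse $q$, interpolating the two bounds in (C.4) gives $F_q\le7N^{\alpha-1}s^\alpha$. For $\alpha=1$ this holds for every $q$.

Now let $b$ be a uniformly random valid table and let $\mathbf w$ be the output of any learner. At least $N/2$ indices are unsampled. By Lemma C.1, each has conditional mean squared error at least $1/4$. Therefore

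$$\mathbb EF(\mathbf w)\ge\frac1{2N}\sum_i\mathbb E\big(h_i(\mathbf w)-c_i\big)^2\ge\frac1{16},\qquad F^*=0.$$

It remains to rescale. Put

$$\tilde f(\mathbf w;z)=\gamma f\Big(\frac{G\mathbf w}{18\gamma};z\Big),\qquad\gamma=\frac{G^\alpha}{7\cdot18^\alpha\,\beta N^{\alpha-1}}.$$

Values are multiplied by $\gamma$ and gradients by $G/18$. Hence $\tilde f$ satisfies Assumption 2 and the required instances of (3.1) with $\omega(t)=t^\alpha/\beta$. For $\alpha=1$, its population risk has a minimizer of norm at most $18\gamma/G\le1/\beta$. For some valid $b$, the learner's expected excess risk is at least

$$\frac{\gamma}{16}\ge\frac{10^{-5}\,G^\alpha}{\beta n^{\alpha-1}}.\qquad\square$$
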